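# Behavior Consistency over Whole Episodes: A Characterization for Every Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent runs of a reinforcement learning (RL) algorithm can reach the same return through very different behavior. We determine how much data it takes to prevent this in agnostic policy search from sampled scenarios. For every policy class, $\tilde\Theta(\Gamma/(\varepsilon^2\rho))$ scenarios are necessary and sufficient for independent runs to be $\varepsilon$-optimal while the laws of their *entire episodes* lie within squared Hellinger distance $\rho$. Here $\Gamma$ is a new combinatorial dimension that lies between the VC dimension and its square. The runs share no randomness, and there is no further dependence on the states, actions or horizon. The upper bound comes from a maximum entropy method that rewards the joint entropy of behavior over many episodes. For finite classes, we also give an online algorithm that attains per-step KL divergence $\kappa$ at an overhead of about $\log|\mathcal A|/\kappa$, which is optimal under scenario access. Both methods keep their random choice fixed through an episode. We prove that some such memory is necessary: Markov actors fail on a class of two policies.

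## 1 Introduction

Hussing et al. (2026) proposed *behavior-consistent RL*, in which independent training runs should produce policies that perform well and also act alike. This matters whenever a policy is inspected, retrained and then deployed. They showed that two Boltzmann policies are close if they share a temperature proportional to the disagreement of their $Q$-functions. Their algorithm, QED, estimates this disagreement within one run and greatly reduces divergence in experiments.

Their theory concerns exact value iterations that see each other's $Q$-functions, so it does not cover independent runs with finite data. They also identify two difficulties: keeping behavior consistent over very long horizons, and a sharper trade-off in high-dimensional tasks. Existing theory resolves neither for general policy classes. The guarantee from averaging independently trained policies degrades with the number of action sequences, which can be exponential in the horizon. Exact replicability needs shared randomness and is impossible even for thresholds (see Section 6).

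We ask **which policy classes can be learned consistently over whole episodes, and at what cost.** Under scenario access, every learnable class can. The cost is governed by how concentrated the decisions of the class are. If it can make $b$ free binary decisions in each of $m$ situations, ordinary learning pays for $mb$ and consistent learning pays for $mb^2$. Up to logarithms, there is no other obstruction.

**Our contributions are:**

1. We show that no sample size independent of the state space makes Markov actors consistent (Theorem 3.2).
2. We characterize the sample complexity of whole-episode consistency for every policy class, and attain it by *multi-episode maximum entropy* (Theorems 4.2 and 4.3).
3. We bound the per-step KL divergence between independent online runs, with no realizability assumption (Theorem 5.1).

## 2 Preliminaries

Episodes have $H$ steps, the action set $\mathcal A$ is finite, and the state space is arbitrary. Write $\mathcal Y=\mathcal A^H$. We use $\mathrm{Ent}$ for Shannon entropy, $h^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$ for squared Hellinger distance, and $C$ for absolute constants. Recall that $\mathrm{TV}^2/2\le h^2\le\min\{\mathrm{TV},\mathrm{KL}/2\}$.

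**Scenarios.** We use the model of Kearns et al. (1999) and Ng and Jordan (2000). A *tree* $x$ lists the state reached after each string of fewer than $H$ actions. A *scenario* is a pair $(x,R)$, where $R:\mathcal Y\to[0,1]$ gives the return of each action sequence. An *environment* is a distribution over scenarios whose trees lie in a fixed set $\mathcal X$, which may contain all trees.

Every episodic MDP with normalized returns has this form: draw all of its noise in advance. A learner with *scenario access* sees $n$ independent scenarios, such as recorded disturbances or prompts against which policies can be replayed. A learner with *rollout access* only plays one episode in each.

**Policies.** Policies act on histories of states and actions. A deterministic policy $\pi$ plays the sequence $\pi(x)\in\mathcal Y$ on $x$. A randomized policy $\mu$ plays $y$ with probability $p_\mu(y\mid x)$ and has return $J(\mu)=\mathbb E\sum_y p_\mu(y\mid x)R(y)$. A distribution $w$ over deterministic policies is executed by drawing one of them at the start of the episode.

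Let $\mathbb P^\mu$ be the law of the state-action trajectory. Since $p_\mu(y\mid x)$ is a function of the trajectory,

$$D(\mathbb P^\mu,\mathbb P^{\mu'})=\mathbb E_x\,D\big(p_\mu(\cdot\mid x),p_{\mu'}(\cdot\mid x)\big)\qquad\text{for }D\in\{h^2,\mathrm{KL}\}.\tag{1}$$

We fix a class $\Pi$ of deterministic policies, taken countable to avoid measurability issues. A *pattern* on $x_1,\dots,x_s$ is a tuple $(\pi(x_1),\dots,\pi(x_s))$ with $\pi\in\Pi$. Let $N_s$ be the largest number of patterns on $s$ trees.

## 3 Behavior-consistent policy search

**Definition 3.1 (Accuracy and consistency).** Let $\hat\mu,\hat\mu'$ be the outputs of two runs with independent data and independent internal randomness. The learner is *$\varepsilon$-accurate* if $\mathbb EJ(\hat\mu)\ge\sup_{\pi\in\Pi}J(\pi)-\varepsilon$ in every environment. Its whole-episode and per-step variabilities are

$$\mathcal V_{\rm ep}=\mathbb E\,h^2(\mathbb P^{\hat\mu},\mathbb P^{\hat\mu'}),\qquad \mathcal V_{\rm step}=\tfrac1H\,\mathbb E\,\mathrm{KL}(\mathbb P^{\hat\mu}\,\|\,\mathbb P^{\hat\mu'}).$$

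If $\mathcal V_{\rm ep}\le\rho$, the two episode laws have expected total variation at most $\sqrt{2\rho}$, however long the episode is.

By the chain rule, $\mathcal V_{\rm step}$ is the average KL divergence between the two action distributions on histories visited by the first run. Hussing et al. (2026) draw the state from a third run and allow any divergence $D$. With histories as states and $D=h^2$, their measure is at most $2\mathcal V_{\rm step}$ by the triangle inequality.

SAC and QED output Markov policies, which draw fresh noise at each state. In general this cannot be enough.

**Theorem 3.2 (Markov actors are inconsistent).** *Let $H=2$ and $\mathcal A=\{0,1\}$, and let $\Pi$ consist of the two constant policies. For every $n$ and every $\frac1{20}$-accurate learner that uses $n$ scenarios and outputs a Markov policy, there is a finite MDP with $\mathcal V_{\rm ep}\ge\frac18$.*

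*Proof Sketch:* (Full proof in Appendix A.1.) Reward requires repeating the first action, and the second state records that action in a code the learner has barely seen. An accurate Markov policy must therefore commit to one of the two strategies. As the rewards vary continuously, some instance makes the two commitments equally likely. ∎

## 4 Multi-episode maximum entropy RL

**Definition 4.1 (Consistency dimension).** The class $\Pi$ is *$(m,b)$-shattering* if there are trees $x_1,\dots,x_m\in\mathcal X$, not necessarily distinct, and maps $\phi_i:\mathcal Y\to\{\pm1\}^b$ such that $\pi\mapsto(\phi_i(\pi(x_i)))_{i\le m}$ maps $\Pi$ onto $\{\pm1\}^{mb}$. Taking suprema over all such pairs, let

$$d=\sup mb,\qquad \Gamma=\sup mb^2 .$$

The number $d$ is the VC dimension of the functions $(x,R)\mapsto R(\pi(x))$ with binary $R$. By standard VC theory and Lemma A.1, ordinary policy search takes $\tilde\Theta(d/\varepsilon^2)$ scenarios. Since $2^b\le N_1\le\min\{2^{d+1}-1,|\mathcal A|^H\}$,

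$$d\le\Gamma\le d\,\lfloor\log_2N_1\rfloor\le d\cdot\min\{d,\;H\log_2|\mathcal A|\}.$$

The middle inequality can be far from tight. Suppose $\Pi$ makes one free binary choice on each of $k^2$ trees, and a free $k$-bit choice on one further tree. Then $d=\Gamma=k^2+k$, although $\log_2N_1=k$.

**The algorithm.** Ordinary maximum entropy RL rewards the entropy of the actions in one episode. We also reward the joint entropy of what one sampled policy does on a random group of scenarios. Groups of size about $s$ get temperature about $\varepsilon/\sqrt{\Gamma s}$. Precisely, for a large constant $C_0$ and $j=0,\dots,\ell$, set

$$\ell=\lceil\log_2(2n+2)\rceil,\qquad q_j=\ell^{2(j-\ell)},\qquad \lambda=\frac{\varepsilon}{C_0\ell^4\sqrt\Gamma},\qquad\lambda_j=\frac{\lambda}{\sqrt{nq_j}} .$$

Give each scenario $(x_i,R_i)$ an independent weight $t_i$ with density proportional to $1/t$ on $[t_{\min},1]$, where $t_{\min}=q_0/n^2$. Given the weights, let the random set $T_j$ contain each index $i$ independently with probability $q_jt_i$. For a distribution $w$ over patterns $\sigma$ on $x_1,\dots,x_n$, write $w_T$ for the law of $\sigma_T=(\sigma_i)_{i\in T}$. The algorithm maximizes the concave function

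$$F(w)=\frac1n\sum_i t_i\,\mathbb E_{\sigma\sim w}R_i(\sigma_i)+\sum_{j=0}^{\ell}\lambda_j\,\mathbb E_{T_j}\mathrm{Ent}(w_{T_j}).\tag{2}$$

Its output $\hat\mu$ draws a pattern from the maximizer at the start of each episode. It then follows the first policy in $\Pi$ with that pattern.

**Theorem 4.2 (Whole-episode consistency).** *Let $1\le\Gamma<\infty$ and $\varepsilon,\rho\in(0,\frac12]$. If*

$$n\ge C\,\frac{\Gamma}{\varepsilon^2\rho}\log^C\frac{\Gamma}{\varepsilon\rho},$$

*then the algorithm is $\varepsilon$-accurate and has $\mathcal V_{\rm ep}\le\rho$ in every environment.*

*Proof Sketch:* (Full proof in Appendix A.2.) We slide the weight of one scenario to zero and follow the maximizer. Its logarithmic derivative solves a linear equation whose operator is a weighted sum of averaged conditional expectations. These do not commute, but large groups nearly preserve whatever small groups reveal. An induction over scales then shows that deleting one scenario changes behavior on a typical other one by $\tilde O(\Gamma/(\varepsilon n)^2)$ in $h^2$. The Efron–Stein inequality adds up the $n$ contributions. ∎

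The next result applies to every class and to all learners, including those whose output is not a mixture over $\Pi$.

**Theorem 4.3 (Matching lower bound).** *Let $\Pi$ be $(m,b)$-shattering, and let a learner using $n$ scenarios be $\varepsilon$-accurate with $\varepsilon\le\frac1{16}$.*

*(a) If $\mathcal V_{\rm ep}\le\rho\le\frac18$ in every environment, then $n\ge 2^{-14}\,mb^2/(\varepsilon^2\rho)$.*

*(b) If $\mathcal V_{\rm step}\le\kappa\le\frac b{4H}$ in every environment, then $n\ge2^{-12}\,mb^2/(\varepsilon^2H\kappa)$.*

*Proof Sketch:* (Full proof in Appendix A.3.) Give each shattered bit a small unknown reward. Accuracy forces the behavior on a tree to respond to all $b$ of its rewards. The learner sees them only through data, so it responds to their sampling noise as well. ∎

Together, the two theorems show that **the sample complexity of whole-episode consistency is $\tilde\Theta(\Gamma/(\varepsilon^2\rho))$ for every policy class.** A class is consistently learnable exactly when it is learnable, and the overhead is $\tilde\Theta(\Gamma/(d\rho))$. Long horizons cost nothing except through the number of free decisions they allow in one episode.

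## 5 Per-step consistency from online rollouts

Bounds on $h^2$ do not control KL divergence, and (2) needs scenario access. For finite classes, a simpler algorithm addresses both points. Let $M=1$ under scenario access and $M=N_1$ under rollout access. Set

$$\eta=\frac\varepsilon4,\qquad B=H\log|\mathcal A|+\log\frac1\eta,\qquad\alpha=\frac{\varepsilon}{4B},\qquad\beta=\frac\varepsilon{4\log|\Pi|},$$

and write $\tilde p_w=(1-\eta)p_w+\eta|\mathcal A|^{-H}$ and $S_t=t(t+1)/2$. In round $t$, define

$$w_t(\pi)\propto\exp\Big(-\frac1{\beta S_t}\sum_{s<t}s\,\hat c_s(\pi)\Big),\qquad c_t(\pi)=2-R_t(\pi(x_t))+\alpha\log\tilde p_{w_t}(\pi(x_t)\mid x_t).$$

Under scenario access, $\hat c_t=c_t$. Under rollout access, the learner executes $w_t$, plays a sequence $y_t$, and sets

$$\hat c_t(\pi)=c_t(\pi)\,\mathbf 1\{\pi(x_t)=y_t\}/p_{w_t}(y_t\mid x_t).$$

This is computable from the observed episode. The output acts uniformly for the whole episode with probability $\eta$, and otherwise executes $\sum_{t\le n}t\,w_t/S_n$.

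**Theorem 5.1 (Pairwise KL control for independent runs).** *Let $2\le|\Pi|<\infty$, $\varepsilon\in(0,1]$ and $n\ge128M\log|\Pi|/\varepsilon^2$. The algorithm is $\varepsilon$-accurate, and in every environment*

$$\mathcal V_{\rm step}\le\frac{128\,M\log|\Pi|}{\varepsilon^2n}\Big(\log|\mathcal A|+\frac{\log(4/\varepsilon)}H\Big).$$

*Proof Sketch:* (Full proof in Appendix A.4.) We apply the regret bound of one run with an iterate of the other run as comparator. The returns and the entropies over $\Pi$ cancel by symmetry. What remains is $\alpha$ times the KL divergence between the runs. ∎

The factor $\log|\mathcal A|$ is necessary. Let $|\mathcal A|=2^a$, and let $\Pi$ assign an arbitrary action sequence to each of $m$ initial states. This class is $(m,aH)$-shattering with $\log_2|\Pi|=maH$. For $\kappa\le a/4$, Theorem 4.3(b) gives

$$n=\Omega\Big(\frac{\log|\Pi|\,\log|\mathcal A|}{\varepsilon^2\kappa}\Big).$$

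Under scenario access this matches Theorem 5.1 up to a constant whenever $|\mathcal A|^H\ge1/\varepsilon$. On a grid, $\log|\mathcal A|$ is proportional to the action dimension. So a trade-off that worsens with dimension, as observed by Hussing et al. (2026), is unavoidable in the worst case.

### 5.1 Limitations

Theorem 4.2 is statistical. It counts scenarios, has large logarithmic factors, and optimizes over all patterns. Under rollout access, $N_1$ can be exponential in $H$, as can the cost of ordinary agnostic policy search. Continuous actions must be discretized.

For $\mathcal V_{\rm step}$ we obtain the worst-case rate over finite classes, and a class-by-class characterization remains open. Theorem 3.2 is a worst-case statement and does not conflict with the empirical success of QED.

## 6 Related work

**Replicability in RL.** Replicability (Impagliazzo et al., 2022) asks for identical outputs under shared randomness. Eaton et al. (2023), Karbasi et al. (2023) and Hopkins et al. (2025a) study it in tabular MDPs. Karbasi et al. also obtain close per-state action distributions without shared randomness, which is the closest earlier guarantee in RL. These bounds grow with the number of states.

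**Stable prediction.** For finite classes, the exponential mechanism gives replicable learning at a cost quadratic in $\log|\Pi|$, while thresholds cannot be learned replicably at all (Bun et al., 2023). In comparison, $\Gamma\le\log_2^2|\Pi|$, and thresholds have $\Gamma=1$.

A single binary decision can be stabilized by averaging (Hopkins et al., 2025b; Zhang, 2026; Barnhard et al., 2026). Applied to whole episodes, the variance argument behind averaging costs a factor $N_1$. Theorem 4.2 replaces it by $\Gamma/d\le\log_2N_1$. Dagan and Feldman (2020) use patterns on random subsamples for stable binary prediction, and Feldman and Steinke (2018) sum leave-one-out divergences, as we do.

**Entropy regularization.** Fast rates for regularized RL (Tiapkin et al., 2023; Zhao et al., 2025; Liu, 2026) imply closeness to the soft-optimal policy, in tabular MDPs or under realizability. Asadi and Abbe (2020) introduced multiscale entropy regularization to control generalization, using nested coarsenings of the parameters. Our scales are random groups of episodes. The update in Section 5 is a regularized form of EXP4 (Auer et al., 2002). Its pairing of curvature in the predictions with entropy over the class resembles Q-aggregation (Lecué and Rigollet, 2014).

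**Lower bounds.** Theorem 4.3 adapts the fingerprinting method (Dwork et al., 2015) by applying it to square roots of probabilities. Its case $m=1$ is closely related to the sign-marginal bounds of Bun et al. (2023) and Hopkins et al. (2025a). The continuity step in Theorem 3.2 follows the coin argument of Impagliazzo et al. (2022).

## 7 Conclusion

Under scenario access, independent runs can agree on whole episodes whenever they can learn at all, and one combinatorial dimension determines the cost. Maximum entropy attains this cost once the entropy is measured across episodes and the policy's randomness persists within them. Finding an efficient approximation of (2) for neural actors is a natural next step.

## A Proofs

### A.1 Proof of Theorem 3.2

Fix bits $z_1,\dots,z_N$ and $|\theta|\le\frac14$. From the initial state, action $a$ leads to state $(k,a\oplus z_k)$, where $k$ is uniform in $[N]$. A coin with mean $\frac12+\theta$ gives the return $R(1,1)=1-R(0,0)$, and the other two sequences have return zero. The second state determines the first action, so this is an MDP. A scenario reveals only $k$, $z_k$ and the coin.

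For the output policy $\hat\mu$, let $p$ be the probability that the first action is 1. Let $r_a$ be the probability that the second action is 1 given first action $a$. Then

$$r_1-r_0=\frac1N\sum_k(-1)^{z_k}\big(\hat\mu(1\mid k,1)-\hat\mu(1\mid k,0)\big).$$

For uniform $z$, the unseen bits are independent of $\hat\mu$. Hence some fixed $z$ has $\mathbb E|r_1-r_0|\le n/N+N^{-1/2}$ at $\theta=0$. Changing $\theta$ multiplies the likelihood of the data by at most $(3/2)^n$. So for large $N$ we have $\mathbb E|r_1-r_0|\le0.01$ for every $\theta$.

The best return in $\Pi$ is $\frac12+|\theta|$. Let $G=\frac12+|\theta|-\max\{p(\frac12+\theta),(1-p)(\frac12-\theta)\}$. Since

$$J(\hat\mu)=pr_1(\tfrac12+\theta)+(1-p)(1-r_0)(\tfrac12-\theta)\le\tfrac12+|\theta|-G+|r_1-r_0|,$$

accuracy gives $\mathbb EG\le0.06$.

We have $G\ge(1-p)/2$ at $\theta=\frac14$ and $G\ge p/2$ at $\theta=-\frac14$. As $\mathbb Ep$ is a polynomial in $\theta$, it equals $\frac12$ for some $\theta$. Also $G\ge p(1-p)/2$ always. At that $\theta$,

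$$\mathcal V_{\rm ep}\ge\tfrac12\mathbb E(p-p')^2=\tfrac14-\mathbb E\,p(1-p)\ge0.13. \qquad∎$$

### A.2 Proof of Theorem 4.2

We have $n\ge\Gamma$. Write $a\lessapprox b$ for $a\le C\ell^Cb$, and put $\delta=\Gamma/(\varepsilon^2n)$. The weights have density $1/(Lt)$ with $L=\log(1/t_{\min})\le4\ell^2$, and mean $\bar t\ge1/(8\ell^2)$. We prove accuracy and then $\mathcal V_{\rm ep}\lessapprox\delta$.

#### Counting patterns

**Lemma A.1.** *For $s\le2n$, $\ \log N_s\le C\ell\min\{\sqrt{\Gamma s},d\}$.*

*Proof.* A tree carrying $2^b$ sequences makes $\Pi$ $(1,b)$-shattering. So the sequences on each tree can be encoded with $\lfloor\sqrt\Gamma\rfloor+1$ bits, and patterns become binary strings of length at most $2s\sqrt\Gamma$.

Consider a shattered set of coordinates, with $b_1\ge\dots\ge b_s$ of them in the respective trees. Then $\Pi$ is $(k,b_k)$-shattering, so $b_k\le\sqrt{\Gamma/k}$ and $\sum_kb_k\le2\sqrt{\Gamma s}$. By repeating trees, $\Pi$ is also $(\sum_kb_k,1)$-shattering, so $\sum_kb_k\le d$.

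By the Sauer–Shelah lemma, a family of binary strings of length $K$ and VC dimension $D$ has at most $(K+1)^D$ members. The claim follows. ∎

**Accuracy.** By Lemma A.1 and Jensen's inequality, the entropy part of (2) lies between $0$ and

$$\sum_j\lambda_j\,C\ell\sqrt{\Gamma nq_j}\le C\varepsilon/(C_0\ell^2).$$

Symmetrization and the finite-class maximal inequality give

$$\mathbb E\sup_{\pi}\Big|\frac1n\sum_it_iR_i(\pi(x_i))-\bar tJ(\pi)\Big|\le C\sqrt{\ell\Gamma/n}.$$

Dividing by $\bar t$, the expected suboptimality is at most $C\varepsilon/C_0+C\ell^2\sqrt{\ell\Gamma/n}$. This is at most $\varepsilon$ for large $C_0$ and the stated $n$.

The next lemma controls how much one scenario perturbs the regularizer.

**Lemma A.2.** *For any distribution $w$ over patterns and any set $T$ of at most $n+1$ indices,*

$$\sum_{k\in T}\mathbb E_{\sigma\sim w}\log^2w(\sigma_k\mid\sigma_{T\setminus k})\lessapprox\Gamma .$$

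*Proof.* Order $T$, and let $s_k=-\log w(\sigma_k\mid\sigma_{<k})$, conditioning on the earlier indices of $T$. The function $\psi(p)=p(\log^2p-2\log p)$ has $\psi''(p)=2(\log p)/p\le0$. By Jensen's inequality, further conditioning reduces $\mathbb E\sum_y\psi(w(\sigma_k=y\mid\cdot))$. So the sum in the lemma is at most $\mathbb E\sum_k(s_k^2+2s_k)$.

For $U\subseteq T$, summing over the patterns $y$ on $U$ gives

$$\mathbb E\exp\sum_{k\in U}s_k=\sum_y\mathbb E\prod_{k\in U}\frac{\mathbf 1\{\sigma_k=y_k\}}{w(y_k\mid\sigma_{<k})}\le N_{|U|}.$$

Here $0/0=0$, and each factor has conditional mean at most one.

Let $M_r$ be the sum of the $r$ largest $s_k$, padded with zeros, and let $M_\infty=\sum_ks_k$. Then $\mathbb Ee^{M_r}\le(n+1)^rN_r$ and $\mathbb Ee^{M_\infty}\le N_{n+1}$. Lemma A.1 gives $\mathbb EM_r^2\lessapprox\Gamma r$ for $r\le\Gamma$, and $\mathbb EM_\infty^2\lessapprox\Gamma^2$. The $r$-th largest $s_k$ is at most $M_r/r$, so

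$$\mathbb E\sum_k(s_k^2+2s_k)\le\sum_{r\le\Gamma}\frac{\mathbb EM_r^2}{r^2}+\frac{\mathbb EM_\infty^2}\Gamma+2\mathbb EM_\infty\lessapprox\Gamma. \qquad∎$$

#### The operator estimate

Fix the weights and a distribution $w$ over patterns, and work in $L^2(w)$. Let $E_T$ be conditional expectation given $\sigma_T$. Define

$$P_j=\mathbb E_{T_j}E_{T_j},\qquad\|f\|_j^2=\langle f,P_jf\rangle=\mathbb E_{T_j}\|E_{T_j}f\|^2,\qquad\Lambda=\sum_j\lambda_jP_j.$$

Each $P_j$ is self-adjoint and positive semidefinite.

**Lemma A.3.** *For $j<k$, $\ \|f-P_kf\|_j^2\le(q_j/q_k)\|f\|_k^2$.*

*Proof.* Let $g=f-P_kf$ and $r=q_k/q_j$, an integer. Take independent copies $T^1,\dots,T^r$ of $T_j$. Their union contains each index $i$ independently with probability at most $q_kt_i$, so we can couple it to lie inside $T_k$.

The random function $G=\frac1r\sum_aE_{T^a}g$ depends on $\sigma$ only through $\sigma_{T_k}$. It has mean $P_jg$, and $\mathbb E\|G-P_jg\|^2\le\|g\|_j^2/r$. Therefore

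$$\|g\|_j^2=\langle f,P_jg\rangle-\langle P_kf,P_jg\rangle=\mathbb E\langle E_{T_k}f,\;G-P_jg\rangle\le\|f\|_k\|g\|_j/\sqrt r. \qquad∎$$

**Lemma A.4.** *For any $v$, the numbers $u_j=\|v\|_j/\sqrt{q_j}$ satisfy*

$$\max_ju_j\le2u_\ell+\ell^{3/2}\sqrt n\,\|\Lambda v\|/\lambda .$$

*Proof.* Fix $j<\ell$. Put $A=\sum_{i\le j}\lambda_iP_i$ and $\tau=\sum_{k>j}\lambda_k$, so that

$$(A+\tau)v=\Lambda v+\sum_{k>j}\lambda_k(v-P_kv).$$

Apply $A^{1/2}(A+\tau)^{-1}$ to both sides. By the spectral theorem,

$$\|A^{1/2}v\|\le\frac{\|\Lambda v\|}{2\sqrt\tau}+\sum_{k>j}\frac{\lambda_k}\tau\|A^{1/2}(v-P_kv)\|.$$

The left side is at least $\sqrt{\lambda_jq_j}\,u_j$. The numbers $\lambda_iq_i$ grow geometrically with ratio $\ell$, so Lemma A.3 gives

$$\|A^{1/2}(v-P_kv)\|^2\le u_k^2\sum_{i\le j}\lambda_iq_i\le\frac{\lambda_jq_ju_k^2}{1-1/\ell}.$$

Also $\tau\lambda_jq_j\ge\lambda_{j+1}\lambda_jq_j=\lambda^2/(n\ell)$. Hence

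$$u_j\le\frac{\sqrt{n\ell}}{2\lambda}\|\Lambda v\|+(1-1/\ell)^{-1/2}\max_{k>j}u_k.$$

Iterate from $j=\ell-1$ down to $0$, and use $(1-1/\ell)^{-\ell/2}\le2$. ∎

#### Deleting one scenario

Add an independent test scenario with index $*$ and its own random weight $t_*$. Let $F^+$ be the objective (2) on all $n+1$ indices, with every constant unchanged, including the factor $1/n$. Let $F^{-i}$ be the same objective with index $i$ removed. Call their maximizers $w^+$ and $w^{-i}$. The algorithm computes $w^{-*}$.

With positive probability, $T_\ell$ contains every index. So each objective is a concave function plus a positive multiple of $\mathrm{Ent}(w)$. Its maximizer is therefore unique, has full support, and is smooth in the positive weights by the implicit function theorem.

**Lemma A.5.** *For every index $i$ and level $j$, $\ \mathbb E\,h^2\big(w^+_{T_j\setminus i},\,w^{-i}_{T_j\setminus i}\big)\lessapprox q_j\delta$.*

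*Proof.* Fix everything except $t=t_i$, and write $w=w(t)$ for the maximizer of $F^+$. Its first-order condition says that

$$\frac1n\sum_kt_kR_k(\sigma_k)-\sum_j\lambda_j\,\mathbb E_{T_j}\log w(\sigma_{T_j})\quad\text{does not depend on }\sigma.\tag{3}$$

Let $v=\partial_t\log w$. Then $\mathbb E_wv=0$ and $\partial_t\log w(\sigma_T)=E_Tv$. The law of $T_j$ is affine in $t$, so differentiating (3) gives

$$\Lambda v=\xi-\mathbb E_w\xi,\qquad \xi(\sigma)=\frac{R_i(\sigma_i)}n-\sum_j\lambda_jq_j\,\mathbb E_{T_j}\log w(\sigma_i\mid\sigma_{T_j\setminus i}).$$

*Size of the response.* Define

$$s_j^2=\mathbb E_{T_j}\mathbb E_w\log^2w(\sigma_i\mid\sigma_{T_j\setminus i}),\qquad\Xi=\frac1n+\sum_j\lambda_jq_js_j .$$

Then $\|\Lambda v\|\le\|\xi\|\le\Xi$. Each function averaged in $\xi$ depends only on $\sigma_{T_j\cup i}$, and $T_j$ can be coupled inside $T_\ell$. By Cauchy–Schwarz,

$$\lambda_\ell\|v\|_\ell^2\le\langle v,\Lambda v\rangle=\langle v,\xi\rangle\le\Xi\,\big(\mathbb E_{T_\ell}\|E_{T_\ell\cup i}v\|^2\big)^{1/2}\le\Xi\,\|v\|_\ell/\sqrt t .$$

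The last step holds because $i\in T_\ell$ with probability $t$. Since $q_\ell=1$ and $\lambda_\ell=\lambda/\sqrt n$, Lemma A.4 now yields

$$u_j^2\lessapprox n\,\Xi^2/(\lambda^2t)\qquad\text{for all }j.\tag{4}$$

*Averaging.* Let $t_i$ be random again, so that the $n+1$ weighted scenarios are exchangeable. Lemma A.2 gives

$$\mathbb E[q_jt_is_j^2]=\frac1{n+1}\mathbb E\sum_{k\in T_j}\mathbb E_{w^+}\log^2w^+(\sigma_k\mid\sigma_{T_j\setminus k})\lessapprox\frac\Gamma n.$$

We have $(\lambda_jq_j)^2=\lambda^2q_j/n$ and $\lambda^2\Gamma\le1$. Hence $\mathbb E[t_i\Xi^2]\lessapprox n^{-2}$, and (4) gives

$$\mathbb E[t_i^2u_j^2]\lessapprox1/(n\lambda^2)\lessapprox\delta.\tag{5}$$

*Sliding the weight to $t_{\min}$.* Consider the pseudometric $D_j(w,w')=\big(\mathbb E_{T_j}h^2(w_{T_j\setminus i},w'_{T_j\setminus i})\big)^{1/2}$, which does not depend on $t_i$. Since $\partial_t\sqrt{w_T}=\frac12\sqrt{w_T}\,E_Tv$, the path $w(t)$ has $D_j$-speed at most $\|v\|_j=\sqrt{q_j}\,u_j$. By Jensen's inequality for the density $1/(Lt)$, and by (5),

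$$\mathbb E\,D_j^2\big(w^+,w(t_{\min})\big)\le q_j\,\mathbb E\Big(\int_{t_{\min}}^1u_j\,dt\Big)^2\le q_jL^2\,\mathbb E[t_i^2u_j^2]\lessapprox q_j\delta .$$

*From $t_{\min}$ to deletion.* Write $F^+=F^{-i}+tf$, where $F^{-i}$ is evaluated on the marginal. The function $f$ is a reward term plus conditional entropies of $\sigma_i$, so

$$0\le f\le\frac1n+\sum_j\lambda_jq_j\log N_1\le C.$$

Compare $w=w(t_{\min})$ with any extension of $w^{-i}$ to index $i$. Using the first-order condition for $w^{-i}$,

$$Ct_{\min}\ge F^{-i}(w^{-i})-F^{-i}(w)=\sum_j\lambda_j\,\mathbb E_{T_j}\mathrm{KL}\big(w_{T_j\setminus i}\,\|\,w^{-i}_{T_j\setminus i}\big).$$

Thus $D_j^2(w,w^{-i})\le Ct_{\min}/\lambda_j\le Cq_j/(n\lambda^2)\lessapprox q_j\delta$. The triangle inequality completes the proof. ∎

#### From deletion to consistency

**Step 1: runs that both see the test scenario.** Since $q_0\le1/(2n+2)$, for $k\ne i$ the event $T_0\setminus i=\{k\}$ has probability at least $q_0t_k/2$. Lemma A.5 with $j=0$ gives

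$$\sum_{k\ne i}\mathbb E[t_k\,h^2(w_k^+,w_k^{-i})]\lessapprox\delta.$$

By exchangeability, $\mathbb E[t_*h^2(w^+_*,w^{-i}_*)]\lessapprox\delta/n$ for each $i\le n$.

Let $w'^+$ be computed from an independent weighted training sample and the same weighted test scenario. Condition on the latter. The Efron–Stein inequality states that $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$ for a function $Z$ of independent inputs, whenever $Z_i$ does not depend on input $i$. Apply it to $Z=\sqrt{w^+_*(y)}$ and $Z_i=\sqrt{w_*^{-i}(y)}$, and sum over $y$. This gives

$$\mathbb E[t_*\,h^2(w_*^+,w_*'^+)]\lessapprox\delta.\tag{6}$$

**Step 2: removing the test scenario.** Let $\pi[\sigma_T]$ be the first policy in $\Pi$ with pattern $\sigma_T$. Take $T=T_{\ell-1}\setminus *$ and $q=q_{\ell-1}=\ell^{-2}$. Given $T$, consider four distributions on $\mathcal Y$:

- $\nu_1=p_{\hat\mu}(\cdot\mid x_*)$;
- $\nu_2$, the law of $\pi[\sigma_T](x_*)$ for $\sigma\sim w^{-*}$;
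- $\nu_3$, the law of $\pi[\sigma_T](x_*)$ for $\sigma\sim w^+$;
- $\nu_4=w_*^+$.

*First pair.* Let $\Delta$ be the supremum of $\Pr_x[\pi(x)\ne\pi'(x)]$ over $\pi,\pi'\in\Pi$ that agree on $T$. Since $x_*$ is fresh, $\mathbb E\,\mathrm{TV}(\nu_1,\nu_2)\le\mathbb E\Delta$.

Given $|T|=s$, the trees in $T$ are i.i.d. Apply the $\varepsilon$-net theorem (Blumer et al., 1989) to the disagreement sets, which have at most $N_{2s}^2$ traces on $2s$ points. It gives $\Pr[\Delta>u]\le2N_{2s}^2\,2^{-us/2}$ whenever $us\ge8$. Since $|T|$ is binomial with parameters $n$ and $q\bar t$,

$$\mathbb E\Delta\lessapprox\mathbb E\frac\Gamma{|T|+1}\le\frac{\Gamma}{nq\bar t}\lessapprox\frac\Gamma n.$$

*Second pair.* Data processing and Lemma A.5 give $\mathbb E\,h^2(\nu_2,\nu_3)\lessapprox\delta$.

*Third pair.* Write $T'=T_{\ell-1}$. Given the weights, the event $*\notin T'$ is independent of $T$ and has probability at least $\frac12$. By exchangeability, with $\sigma\sim w^+$,

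$$\mathbb E[t_*\mathrm{TV}(\nu_3,\nu_4)]\le\frac2{n+1}\,\mathbb E\sum_kt_k\mathbf 1\{\pi[\sigma_{T'}](x_k)\ne\sigma_k\}.$$

The sum is the weighted Hamming distance between two patterns that agree on $T'$. Two fixed patterns at distance $u$ agree on $T'$ with probability at most $e^{-qu}$. A union bound over pairs shows that the sum has mean at most $(2\log N_{n+1}+1)/q\lessapprox\Gamma$.

Together, these bounds give $\mathbb E[t_*h^2(p_{\hat\mu}(\cdot\mid x_*),w_*^+)]\lessapprox\delta$.

**Step 3: conclusion.** Apply Step 2 to both runs and combine it with (6). The weight $t_*$ is independent of $(\hat\mu,\hat\mu',x_*)$, so (1) gives

$$\bar t\,\mathcal V_{\rm ep}=\mathbb E\big[t_*\,h^2\big(p_{\hat\mu}(\cdot\mid x_*),p_{\hat\mu'}(\cdot\mid x_*)\big)\big]\lessapprox\delta .$$

Hence $\mathcal V_{\rm ep}\lessapprox\delta$, which gives $\mathcal V_{\rm ep}\le\rho$ for the stated $n$. ∎

### A.3 Proof of Theorem 4.3

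Let $\gamma=8\varepsilon\le\frac12$ and $\theta\in[-\gamma,\gamma]^{m\times b}$. To generate a scenario, draw $(i,k)$ uniformly and draw a sign $s$ with mean $\theta_{ik}$. Use the tree $x_i$ and the return $R(y)=(1+s\phi_{ik}(y))/2$. We may reveal $(i,k,s)$ to the learner. Writing $p_{iy}=p_{\hat\mu}(y\mid x_i)$,

$$J(\hat\mu)=\frac12+\frac1{2mb}\sum_{i,y}p_{iy}\langle\theta_i,\phi_i(y)\rangle,\qquad\sup_\Pi J=\frac12+\frac{\|\theta\|_1}{2mb}.$$

Let $\mathrm{Av}$ denote the average over uniform $\theta$, and $\mathbb E_\theta$ the expectation over a run. Accuracy implies

$$\mathrm{Av}\,\frac1m\sum_{i,y}\mathbb E_\theta[p_{iy}]\,\langle\theta_i,\phi_i(y)\rangle\ge\frac{b\gamma}4.\tag{7}$$

Define the differential operator $\mathcal D_{iy}=\frac12\sum_k\phi_{ik}(y)(\gamma^2-\theta_{ik}^2)\,\partial_{\theta_{ik}}$. Integration by parts gives

$$\mathrm{Av}[\langle\theta_i,\phi_i(y)\rangle G]=\mathrm{Av}[\mathcal D_{iy}G]\tag{8}$$

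for smooth $G(\theta)$.

Let $W_{iy}$ be $\mathcal D_{iy}$ applied to the log-likelihood of the data. Then $\mathcal D_{iy}\mathbb E_\theta g=\mathbb E_\theta[gW_{iy}]$ for any bounded function $g$ of the run. The variable $W_{iy}$ is a sum of $n$ independent centered terms. Each is at most $\gamma^2$ in absolute value and is nonzero with probability at most $1/m$. So $\mathbb E_\theta W_{iy}^2\le n\gamma^4/m$.

**(a)** Let $f_{iy}$ and $v_{iy}$ be the mean and variance of $\sqrt{p_{iy}}$ under $\mathbb E_\theta$. Then $\mathbb E_\theta p_{iy}=f_{iy}^2+v_{iy}$, and (1) gives $\frac1m\sum_{i,y}v_{iy}=\mathcal V_{\rm ep}\le\rho$. So replacing $\mathbb E_\theta p_{iy}$ by $f_{iy}^2$ in (7) loses at most $b\gamma\rho\le b\gamma/8$.

Apply (8) to $G=f_{iy}^2$, and then use Cauchy–Schwarz twice:

$$\frac{b\gamma}8\le\mathrm{Av}\,\frac2m\sum_{i,y}f_{iy}\,\mathrm{Cov}_\theta(\sqrt{p_{iy}},W_{iy})\le2\gamma^2\sqrt{\frac nm}\;\mathrm{Av}\,\frac1m\sum_{i,y}f_{iy}\sqrt{v_{iy}}\le2\gamma^2\sqrt{\frac{n\rho}m}.$$

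Thus $n\ge mb^2/(256\gamma^2\rho)$.

**(b)** Let $K=H\kappa$ and $\zeta=8K/(b\gamma)$, so that $\zeta\gamma^2\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\log\mathbb E_\theta e^{\zeta W_{iy}}\le\zeta^2n\gamma^4/m$.

Let $\bar p_i=\mathbb E_\theta p_i$. Apply the Donsker–Varadhan inequality to the joint law of the run and $y\sim p_i$, against the product of its marginals:

$$\zeta\sum_y\mathbb E_\theta[p_{iy}W_{iy}]\le\mathbb E_\theta\mathrm{KL}(p_i\|\bar p_i)+\zeta^2n\gamma^4/m.$$

By convexity, $\mathbb E_\theta\mathrm{KL}(p_i\|\bar p_i)\le\mathbb E_\theta\mathrm{KL}(p_i\|p_i')$, where $p_i'$ comes from the second run. The average of the latter over $i$ is at most $K$. With (7) and (8), this gives

$$2K=\zeta b\gamma/4\le K+\zeta^2n\gamma^4/m.$$

Thus $n\ge mb^2/(64\gamma^2K)$. ∎

### A.4 Proof of Theorem 5.1

We have $-B\le\log\tilde p_w\le0$, so $c_t\in[0,2]$. Given the past and the current scenario, $\hat c_t$ is nonnegative and unbiased, and $\mathbb E\langle w_t,\hat c_t^2\rangle\le4M$. Under rollout access this holds because each sequence that can be played contributes at most 4.

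**A regret bound.** Let $L_t=\sum_{s\le t}s\hat c_s$ and $\Psi_t=\min_w\{\langle w,L_t\rangle-\beta S_t\mathrm{Ent}(w)\}$, with $\Psi_0=0$. The Gibbs variational formula and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

$$\begin{aligned}\Psi_t&=\langle w_t,L_{t-1}\rangle-\beta S_t\mathrm{Ent}(w_t)-\beta S_t\log\big\langle w_t,e^{-t\hat c_t/(\beta S_t)}\big\rangle\\&\ge\Psi_{t-1}+t\big(\langle w_t,\hat c_t\rangle-\beta\,\mathrm{Ent}(w_t)\big)-\langle w_t,\hat c_t^2\rangle/\beta .\end{aligned}$$

Let $u$ be any random distribution over $\Pi$ that is independent of the run. Sum over $t$, use $\Psi_n\le\langle u,L_n\rangle-\beta S_n\mathrm{Ent}(u)$, take expectations and divide by $S_n$. Let $w$ equal $w_t$ with probability $t/S_n$. Since the scenario of round $t$ is independent of $(w_t,u)$, we obtain

$$\mathbb E[J(u)+\beta\,\mathrm{Ent}(u)]-\mathbb E[J(w)+\beta\,\mathrm{Ent}(w)]+\alpha\,\mathbb E\langle p_w-p_u,\log\tilde p_w\rangle\le\frac{8M}{\beta n}.\tag{9}$$

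The inner product is over $\mathcal Y$, on a fresh tree.

**Accuracy.** Take $u$ to be the point mass at a best policy in $\Pi$. By (9), the expected suboptimality of $w$ is at most

$$\beta\log|\Pi|+\alpha B+\frac{8M}{\beta n}\le\frac{3\varepsilon}4.$$

Mixing with uniform play costs at most $\eta=\varepsilon/4$ more.

**Consistency.** Take $u=w'$, an independent copy of $w$. The first two terms of (9) cancel. By symmetry,

$$(1-\eta)\,\mathbb E\langle p_w-p_{w'},\log\tilde p_w\rangle=\mathbb E\langle\tilde p_w-\tilde p_{w'},\log\tilde p_w\rangle=\mathbb E\,\mathrm{KL}(\tilde p_{w'}\|\tilde p_w).$$

Each output is the average of $\tilde p_w$ over the random round. Joint convexity of KL and (1) therefore give

$$H\,\mathcal V_{\rm step}\le\frac{8M}{\alpha\beta n}=\frac{128\,MB\log|\Pi|}{\varepsilon^2n}. \qquad∎$$
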